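# ON WHAT CAN BE LEARNT FROM A COLLAPSING GUARD ZONE

Claude

*Autonomous unpublished manuscript*

**Abstract** — The guard-zone algorithm updates the mean and the variances of a class only with samples lying in an ellipsoid built from the current estimates. Pathak and Pal studied its convergence, and the recovery of the true parameters from combinations of its estimates, assuming that the probability of acceptance stays away from zero. The present paper asks what can be recovered when the zone shrinks to a point instead.

Let $N$ be the number of features and $\lambda>(N+2)^{-1/2}$ the zone-controlling parameter. It is shown that the history of a collapsing zone determines the derivatives of order $q\ge2$ of the log-density at its limit point if and only if $\lambda^2\le q/((q-1)(N+2))$. A normal class can be learnt from the accepted samples if and only if $\lambda^2\le2/(N+2)$, and the optimal rate is found below this threshold. Above it no consistent estimator exists, although any two given normal classes can still be told apart without error.

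Learning  Guard zone  Truncated samples  Consistency  Stochastic approximation

## 1. INTRODUCTION

In the self-supervised system of Pal *et al.*[1] a training sample is used only if it lies within $1/\lambda$ estimated standard deviations of the estimated mean. Pathak and Pal[2] analysed this system under mislabelling. Their Theorem 3 proposes that estimates with wrong limits be repaired afterwards, by taking suitable linear combinations. All their results assume a condition (C1), which bounds the probability of acceptance from below, and they leave the choice of $\lambda$ for further study. Later work concerns the choice of the zone and its effect on wrong samples.[3,4]

The zone is built from the variances of samples that it has itself selected, so it may shrink to a point. Then (C1) fails and the estimated variances tend to zero. Infinitely many samples are nevertheless accepted. We ask whether *any* function of the entire history of the estimates can then return the true parameters.

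Samples truncated to a fixed set of positive probability determine a normal law,[5] and sufficiently smooth densities can be extrapolated from such samples.[6] Plevrakis[7] allows adaptively chosen sets, but requires a constant probability of observation at most steps. None of these results covers a collapsing zone. Closer in spirit is the work of Lai and Robbins on regression with converging adaptive designs, where a slope may remain estimable[8] or learning may stop short of the truth.[9]

The answer obtained here is that a collapsing zone reveals a Taylor polynomial of the log-density, whose degree is an explicit step function of $\lambda$. The main difficulty is the converse statement. The polynomial is centred at a random point which depends on the whole future. Every *fixed* pair of normal laws turns out to be perfectly distinguishable, so no two-point argument can prove that estimation is impossible.

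## 2. THE LEARNING SYSTEM

### 2.1. *The updating rule*

Put $\rho=\lambda^{-2}$ and $B=\{z\in\mathbb R^N:|z|^2\le\rho\}$. Products and quotients of vectors are taken coordinatewise. Let $a_n$ and $s_n$ be the estimated means and standard deviations of a class after $n$ acceptances. Its guard zone is

$$G_n=a_n+s_nB.$$

Let $X_{n+1}$ be the next sample to fall in $G_n$, and let $\tau_{n+1}$ be the number of samples rejected while waiting for it. With $Z_{n+1}=(X_{n+1}-a_n)/s_n$ and $\gamma_n=1/(n+1)$,

$$a_{n+1}=a_n+\gamma_ns_nZ_{n+1},\qquad s_{n+1,i}^2=s_{n,i}^2(1-\gamma_n)(1+\gamma_nZ_{n+1,i}^2).\tag{1}$$

These are equations (4a)–(4c) of Ref. 2, with the counter running over accepted samples. The process starts at some $n_0\ge1$ from arbitrary known values, with all $s_{n_0,i}>0$.

### 2.2. *The training samples*

There are $m$ classes. It is assumed throughout that

(A1) the samples labelled $k$ are independent with a positive $C^\infty$ density $f_k$, and the $m$ streams are independent;

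(A2) $\lambda^2>1/(N+2)$.

Under the labelling model of Ref. 2, $f_k$ is a mixture of the class densities. The suffix $k$ is dropped when one class is considered. Define

$$\kappa=1-\frac{\rho}{N+2}\in(0,1),\qquad J=\lfloor1/\kappa\rfloor.\tag{2}$$

Write $E_n$ for expectation given the past $\mathcal F_n$. Conditionally, $Z_{n+1}$ has density proportional to $f(a_n+s_nz)$ on $B$. Its moments $b_i=E_nZ_{n+1,i}$ and $u_i=E_nZ_{n+1,i}^2$ are therefore smooth functions of $(a_n,s_n)\in\mathbb R^{2N}$. At $s=0$ this law is uniform, so

$$b_i(a,0)=0,\qquad u_i(a,0)=1-\kappa.\tag{3}$$

### 2.3. *The record*

The *short record* is the sequence $(a_n,s_n)$. By (1), it is equivalent to the sequence of accepted samples. The *full record* also contains the numbers $\tau_n$. Rejected values are not retained.

Let $\mathcal C$ be the event of *collapse*, that $a_n$ is bounded and $s_n\to0$. When all classes are considered together, $\mathcal C$ means that all zones collapse, and $a_n\in\mathbb R^{Nm}$ lists their centres.

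## 3. RECOVERY OF THE PARAMETERS

The first theorem is preparatory.

**Theorem 1.**

(a) Almost surely on $\mathcal C$, $n^{\kappa/2}s_{n,i}\to\xi_i\in(0,\infty)$ for each $i$, and $a_n$ has a limit $a_\infty$ with $|a_n-a_\infty|=O(n^{-\kappa/2})$.

(b) $P(\mathcal C)>0$. If $\lambda>1$, or if $f$ is log-concave, then $P(\mathcal C)=1$.

**Theorem 2.** For each multi-index $\alpha$ with $1\le|\alpha|\le J$ there are statistics of the short record, not depending on $f$, which converge to $\partial^\alpha\log f(a_\infty)$ almost surely on $\mathcal C$. With the full record the same holds for $\alpha=0$.

For the converse, let $\Theta\subset\mathbb R^d$ be open, and let the densities $f_{k,\theta}(x)$ be positive and jointly smooth in $(\theta,x)$. For $x=(x_1,\dots,x_m)\in\mathbb R^{Nm}$, let $\Lambda_j(\theta,x)$ list the numbers $\partial^\alpha\log f_{k,\theta}(x_k)$ for all $k$. Here $1\le|\alpha|\le j$ for the short record, and $0\le|\alpha|\le j$ for the full record.

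Call a smooth real function $\psi(\theta,x)$ *$j$-hidden* at a point if, near that point, there is a smooth $\mathbb R^d$-valued field $w(\theta,x)$ with

$$(w\cdot\nabla_\theta)\Lambda_j=0,\qquad(w\cdot\nabla_\theta)\psi=1.\tag{4}$$

Thus $\psi$ can be changed without changing the Taylor polynomials of degree $j$.

**Theorem 3.** Let $j\ge1$ and suppose that $\beta=(1-\kappa(j+1))/2\ne0$. Put $\delta_n=\min(1,n^{-\beta})$. Let $\theta$ have any prior density, and let $Q$ be the joint law of $\theta$ and the record. Let $\mathcal H_j$ be the event that $\mathcal C$ occurs and $\psi$ is $j$-hidden at $(\theta,a_\infty)$. Then for any statistics $T_n$ of the record up to stage $n$,

$$\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ Q\big(\mathcal H_j,\ |T_n-\psi(\theta,a_n)|\le\varepsilon\delta_n\big)=0.\tag{5}$$

Moreover, for every measurable function $T$ of the entire record,

$$P_\theta\big(\mathcal H_J,\ T=\psi(\theta,a_\infty)\big)=0\quad\text{for almost every }\theta.\tag{6}$$

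**Corollary 3.1.** Let $|\alpha|=q\ge2$. If

$$\lambda^2\le\frac{q}{(q-1)(N+2)},$$

then $\partial^\alpha\log f(a_\infty)$ is determined on $\mathcal C$ by the short record. Otherwise no function of the full record equals it almost surely for all positive smooth log-concave $f$.

For analytic densities the hypothesis of Theorem 3 reduces to a comparison of ranks.

**Theorem 4.**

(a) If $A\not\equiv0$ is real-analytic on $\mathbb R^{Nm}$, then $P(\mathcal C,\ A(a_\infty)=0)=0$.

(b) For two distinct positive real-analytic densities, the laws of the short record, restricted to $\mathcal C$, are mutually singular.

(c) Let $\Theta$ be connected, and let the family and $\psi$ be real-analytic in $(\theta,x)$. Suppose that the maximal rank of $\nabla_\theta(\Lambda_j,\psi)$ exceeds that of $\nabla_\theta\Lambda_j$. Then $P_\theta(\mathcal C\setminus\mathcal H_j)=0$ for almost every $\theta$.

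**Corollary 4.1.** Consider $m$ normal classes with independent features, mislabelled with known probabilities. Let $\theta$ list their $2Nm$ means and variances. If $\lambda^2>2/(N+2)$, then every function $T$ of the $m$ short records satisfies $P_\theta(\mathcal C,\ T=\theta)=0$ for almost every $\theta$. For $N\ge2$ this also holds for the full records.

Without mislabelling, collapse is certain for a normal class and the results take the following form.

**Theorem 5.** Let $f$ be normal with unknown mean $\mu$ and non-singular covariance $\Sigma$, and let the short record be observed.

(a) If $\lambda^2\le2/(N+2)$, then $(\mu,\Sigma)$ has a strongly consistent estimator.

(b) If $\lambda^2<2/(N+2)$, it can be estimated with error $O_P(n^{\kappa-1/2})$. This rate is optimal for each mean and each variance in the sense of (5), even when the features are known to be independent.

(c) If $\lambda^2>2/(N+2)$, no mean and no variance has a consistent estimator, even when the features are known to be independent. Nevertheless, the records produced by any two distinct normal laws are mutually singular.

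For $N\ge2$, the negative statements in (b) and (c) hold for the full record too.

The proof of Theorem 1 is given in Appendix A, and the remaining proofs in Appendix B.

## 4. DISCUSSION

The zone has width of order $n^{-\kappa/2}$. A Taylor term of degree $q$ therefore contributes information of order $n^{-\kappa q}$ at stage $n$, and this is summable exactly when $q>J$. With three features, as in the vowel data of Ref. 1, the first steps are as follows.

| Range of $\lambda$ (rounded) | $J$ |
|---|---|
| $\lambda>0.632$ | 1 |
| $0.548<\lambda\le0.632$ | 2 |
| $0.516<\lambda\le0.548$ | 3 |

The degree increases without bound as $\lambda$ decreases to $1/\sqrt5\approx0.447$. For $0.447<\lambda\le0.632$ the algorithm reports zero variances in the limit, yet its history contains the exact parameters of a normal class. For larger $\lambda$, Corollary 4.1 shows that the repair proposed in Theorem 3 of Ref. 2 has no counterpart after collapse, linear or otherwise.

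The two assertions of Theorem 5(c) are compatible for the following reason. The record supplies the value of $\Sigma^{-1}(\mu-a_\infty)$. A rival law named in advance almost surely gives a different value, whereas a continuum of rivals named after $a_\infty$ is known give the same one. That mutual singularity need not imply estimability is known in measure theory.[10] Here it occurs for normal samples and an ordinary learning rule.

Some matters are not settled here. We do not give the rate at $\lambda^2=2/(N+2)$, or decide global identifiability of mislabelled mixtures when $J\ge2$. Nor do we treat labels that depend on the current estimates, or gains indexed by presented samples as in Appendix B of Ref. 2.

## 5. SUMMARY

A collapsing guard zone determines the derivatives of the log-density at its limit point up to order $J=\lfloor(N+2)/(N+2-\lambda^{-2})\rfloor$. Counting the rejections adds the value of the density there. A quantity that can be varied smoothly while these numbers stay fixed cannot be recovered, for almost every parameter value. For a normal class, recovery from the accepted samples is possible exactly when the zone extends to at least $\sqrt{(N+2)/2}$ estimated standard deviations.

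## APPENDIX A

Put $\chi(z)=(\rho-|z|^2)/2$. Two lemmas are needed for the log-concave case.

**Lemma 1.**[11] Let $\varphi_1,\varphi_2$ be continuous on $B$. Consider the log-concave probability measures on $B$ with $\int\varphi_1\ge0$. If there are any, the maximum of $\int\varphi_2$ among them is attained at a point mass or at a measure with log-affine density on a segment.

**Lemma 2.** If $Z$ has a log-concave law on $B$, then $\operatorname{var}Z_i\le E\chi(Z)$.

*Proof.* Point masses are trivial. Next let $Z=c+Tv$, where $T$ has density proportional to $e^{pt}$ on $[-1,1]$. Since $\chi\ge0$ at both endpoints, $\chi(Z)\ge|v|^2(1-T^2)/2$. With $g(p)=ET=\coth p-1/p$, we have

$$\operatorname{var}T=g'(p),\qquad \tfrac12E(1-T^2)=\frac{g(p)}p=\sum_{l\ge1}\frac2{p^2+\pi^2l^2}.$$

The series decreases in $|p|$, so $g'(p)\le g(p)/p$. This proves the lemma for segments.

In general put $b_i=EZ_i$ and $\varphi=(z_i-b_i)^2-\chi(z)$, and suppose that $\delta=E\varphi(Z)>0$. Apply Lemma 1 to the two functions $\varphi-\delta\pm2\sqrt\rho(z_i-b_i)$, both of mean zero. We obtain a point mass or segment measure $\nu$ with $\int\varphi\,d\nu\ge\delta+2\sqrt\rho|y|$, where $y=\int z_i\,d\nu-b_i$. The cases already proved give $\int\varphi\,d\nu\le y^2\le2\sqrt\rho|y|$, a contradiction. ∎

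**Proof of Theorem 1(a).** By (1),

$$\log s_{n,i}^2=\sum_{l<n}\gamma_l\big(u_i(a_l,s_l)-1\big)+\text{an almost surely convergent sequence},\tag{A.1}$$

because $Z$ is bounded and $\sum\gamma_l^2<\infty$. On $\mathcal C$, (3) gives $u_i-1=-\kappa+O(|s_l|)$. Hence $\log s_{n,i}^2\sim-\kappa\log n$, so that $\sum\gamma_l|s_l|<\infty$. A second use of (A.1) shows that $\log s_{n,i}^2+\kappa\log n$ converges. The assertion on $a_n$ follows from $|a_{l+1}-a_l|\le\sqrt\rho\,\gamma_l|s_l|$. ∎

**Proof of Theorem 1(b).** We have

$$s_{n+1,i}^2\le s_{n,i}^2\big(1+\gamma_n(Z_{n+1,i}^2-1)\big).\tag{A.2}$$

If $\lambda>1$, then $Z_{n+1,i}^2\le\rho<1$. So $s_n$ decays as a power of $n$, and $a_n$ converges.

For general $\lambda$ and any $n_1$, there is positive probability that $|Z_l|\le1/2$ for all $l\le n_1$. Then $|s_{n_1}|\le Cn_1^{-3/8}$ and $|a_{n_1}|\le R$, with $C,R$ independent of $n_1$. Choose $\varepsilon$ so that $u_i\le1-\kappa/2$ whenever $|a|\le R+1$ and $|s|\le\varepsilon$.

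If $n_1$ is large, Doob's inequality shows that, with conditional probability at least $1/2$, all partial sums of $\sum_{l\ge n_1}\gamma_l(Z_{l+1,i}^2-u_i)$ stay below 1 for all $i$. On that event, induction with (A.2) gives, for large $n_1$,

$$|s_n|\le C|s_{n_1}|(n/n_1)^{-\kappa/4}\le\varepsilon,\qquad|a_n-a_{n_1}|\le C'|s_{n_1}|\le1.$$

Thus $P(\mathcal C)>0$.

Now let $f$ be log-concave. We use the smoothed density associated with the mean shift procedure,[12] letting the bandwidth vary. Put

$$F(a,s)=\int\chi\Big(\frac{x-a}s\Big)_+f(x)\,dx,\qquad H=\log F-\sum_i\log s_i.$$

Since $f$ is bounded, $H$ is bounded above. Consider one step of (1), from $(a,s)$ to $(a',s')$, with zone $G$. Write $\eta=E\chi(Z)$ and $v_i=\eta-u_i$. Then

$$\sum_iv_i=(N+2)\eta-\rho,\qquad v_i\ge-b_i^2,\tag{A.3}$$

the inequality being Lemma 2. We claim that, for all sufficiently small $\gamma$, there is a function $\ell$ of the new sample such that

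$$H'-H\ge\gamma\ell-C\gamma^2,\qquad E\ell^2\le C,\qquad E\ell\ge c|v|^2.\tag{A.4}$$

The positive constants, and the bound on $\gamma$, depend only on $N$ and $\rho$.

We have $F=\eta\int_Gf$ and $F'\ge\int_G\chi((x-a')/s')f(x)\,dx$. Expansion in $\gamma$ gives

$$\frac{F'}F\ge1+\frac{\gamma A(Z)-C\gamma^2}{\eta},\qquad A(z)=b\cdot z+\tfrac12\sum_iu_i(z_i^2-1).\tag{A.5}$$

Also $\sum_i\log(s_i'/s_i)=\gamma(|Z|^2-N)/2+O(\gamma^2)$. Let $\eta_0>0$ be a small constant, chosen in the second case below.

*Case $\eta\ge\eta_0$.* Take $\ell=A(Z)/\eta-(|Z|^2-N)/2$. The first two parts of (A.4) follow from (A.5), and

$$2\eta E\ell=2|b|^2+|v|^2+(1-\eta)\sum_iv_i.$$

If $\eta\le1$, this is at least $|v|^2$ by (A.3). If $\eta>1$, then $0<\eta-1<\sum_iv_i/(N+2)$, since $\rho<N+2$. The last term is then at least $-N|v|^2/(N+2)$. As $\eta\le\rho/2$, (A.4) follows.

*Case $\eta<\eta_0$.* Put $\Gamma=\log(\max_Gf/f(X))$. If $x_0$ maximises $f$ on $G$, then $\sqrt{f(x)f(x_0)}\le f((x+x_0)/2)$. Integration over $G$ gives $Ee^{\Gamma/2}\le2^N$.

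Consider the map $x\mapsto(1-\gamma)x+\gamma X$ on $G$. It multiplies volume by $(1-\gamma)^N$ and $f$ by at least $e^{-\gamma\Gamma}$. It sends the point with standardised coordinates $y_i$ to the point whose new standardised coordinates are $y_i\sqrt{(1-\gamma)/(1+\gamma Z_i^2)}$, so it does not decrease $\chi$. Hence $H'-H\ge-\gamma(C+\Gamma)$ always.

By Lemma 2, $E|Z-b|^2\le N\eta$. Moreover $u_i=b_i^2+O(\eta)$ and $|b|^2=\rho-O(\eta)$. Therefore $A(Z)\ge\rho/2-C(\eta+|Z-b|)$, and $P(A(Z)<\rho/4)\le C\eta_0$. On $\{A(Z)\ge\rho/4\}$, (A.5) gives

$$H'-H\ge\log\Big(1+\frac{\gamma\rho}{8\eta_0}\Big)-C\gamma\ge\gamma,$$

provided that first $\eta_0$ and then $\gamma$ are small enough. Take $\ell=1$ on this event and $\ell=-(C+\Gamma)$ elsewhere. By Cauchy–Schwarz, $E\ell\ge1-C\sqrt{\eta_0}\ge1/2$ for small $\eta_0$. Since $v$ is bounded, (A.4) follows.

Sum (A.4) over the steps. The martingale part converges and $H$ is bounded above, so $\sum_l\gamma_l|v^{(l)}|^2<\infty$ almost surely, where $v^{(l)}$ is the value at step $l$. By (A.3), $|u_i-(1-\kappa)|\le2|v|$. Cauchy–Schwarz and (A.1) now give $\log s_{n,i}^2=-\kappa\log n+O(\sqrt{\log n})$. Hence $s_n\to0$ and $a_n$ converges. ∎

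## APPENDIX B

Write $\zeta_n=n^{-\kappa/2}$ and $p_l=\int_{G_l}f$. Given $\mathcal F_l$, the count $\tau_{l+1}$ is geometric with mean $(1-p_l)/p_l$ and is independent of $X_{l+1}$.

**Proof of Theorem 2.** Choose a smooth function $\omega$, compactly supported in the interior of $B$, with $\int\omega=\operatorname{vol}B$. Put $W_{l+1}=(-1)^{|\alpha|}\partial^\alpha\omega(Z_{l+1})$. Integration by parts gives, on $\mathcal C$,

$$E_lW_{l+1}=s_l^\alpha\,\frac{\int\omega(z)(\partial^\alpha f)(a_l+s_lz)\,dz}{\int_Bf(a_l+s_lz)\,dz}=s_l^\alpha\Big(\frac{\partial^\alpha f}{f}(a_\infty)+o(1)\Big).$$

Since $\kappa|\alpha|\le1$, Theorem 1 gives $\sum_ls_l^{2\alpha}=\infty$. The $W_l$ are bounded. The martingale strong law and Toeplitz's lemma therefore yield

$$\frac{\sum_{l<n}s_l^\alpha W_{l+1}}{\sum_{l<n}s_l^{2\alpha}}\longrightarrow\frac{\partial^\alpha f}f(a_\infty).$$

The required derivatives of $\log f$ are polynomials in these ratios.

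Finally, on $\mathcal C$ the variables $(1+\tau_{l+1})\operatorname{vol}G_l$ have conditional means tending to $1/f(a_\infty)$, and bounded conditional variances. Their averages converge to $1/f(a_\infty)$. ∎

Let $L_n(\theta)$ be the likelihood of the record up to stage $n$. The next lemma compares the truth with alternatives chosen *after* the record has been seen.

**Lemma 3.** Let $j,\beta,\delta_n$ be as in Theorem 3. Fix a compact convex $\Theta_0\subset\Theta$, a point $\theta\in\Theta_0$ and a constant $C_0$. Let $S_n$ be the supremum of $|\log L_n(\theta')-\log L_n(\theta)|$ over all $\theta'\in\Theta_0$ such that

$$|\theta'-\theta|\le C_0\delta_n,\qquad\Lambda_j(\theta',a_n)=\Lambda_j(\theta,a_n).$$

Then $\sup_nP_\theta(\mathcal C,\ S_n>M)\to0$ as $M\to\infty$.

*Proof.* Log-likelihoods add over classes, so it suffices to treat one. Put $c_r=a_{2^r}$. For a large integer $R$, let $\mathcal C_R$ be the event that, for all $r\ge R$ and $l\ge2^r$,

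$$|c_r|\le R,\qquad G_l\subset\{x:|x-c_r|\le R\zeta_{2^r}\},\qquad p_l\le\tfrac12.\tag{B.1}$$

By Theorem 1 these events increase to $\mathcal C$, up to a null set. We work on $\mathcal C_R$, and constants may depend on $R$.

Let $\Delta=|\theta'-\theta|$ and $h=\log f_{\theta'}-\log f_\theta$. For the short record subtract the constant $h(a_n)$, which does not affect the likelihood ratio. In both cases the derivatives of $h$ of orders $0,\dots,j$ vanish at $a_n$. Each derivative of $h$ is $O(\Delta)$ on bounded sets.

Consider the block $2^r\le l<\min(2^{r+1},n)$, and write $\zeta=\zeta_{2^r}$. Since $|a_n-c_r|\le R\zeta$,

$$|\partial^\alpha h(c_r)|\le C_\alpha\Delta\zeta^{(j+1-|\alpha|)_+},\qquad\sup_{G_l}|h|\le C\Delta\zeta^{j+1}.\tag{B.2}$$

Choose a deterministic $r_0\ge R$ such that the last bound is at most $1/10$ for $r\ge r_0$. By compactness, the steps $l<2^{r_0}$ contribute at most a finite random amount, independent of $n$ and $\theta'$.

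Below, $E_lh$ denotes the integral of $h$ against the conditional law of $X_{l+1}$ under $\theta$. Step $l$ contributes to the log-likelihood ratio

$$h(X_{l+1})-\log E_le^h\qquad\text{or}\qquad h(X_{l+1})+\tau_{l+1}\log\Big(1-\frac{p_l(E_le^h-1)}{1-p_l}\Big),$$

for the short and the full record respectively. Put $Y_{l+1}=1$ in the first case and $Y_{l+1}=\tau_{l+1}p_l/(1-p_l)$ in the second. Then $E_lY_{l+1}=1$, and $E_lY_{l+1}^2\le3$ when $p_l\le1/2$. For $r\ge r_0$ both contributions equal

$$h(X_{l+1})-Y_{l+1}E_lh+O\big(Y_{l+1}\Delta^2\zeta^{2j+2}\big).\tag{B.3}$$

As $h$ depends on the future, these terms are not martingale differences. We therefore expand $h$ about $c_r$ to an order $K$ with $\kappa(K-j)\ge1$.

Let $U_{l+1}=(X_{l+1}-c_r)/\zeta$. Let $M_{r,\alpha}$ be the largest absolute partial sum, over $2^r\le l<2^{r+1}$, of

$$U_{l+1}^\alpha-Y_{l+1}E_lU_{l+1}^\alpha.$$

Here a term is replaced by zero if (B.1) fails at that step, which changes nothing on $\mathcal C_R$. These terms *are* martingale differences, with bounded second moments, and they do not involve $h$. By Doob's inequality,

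$$\Xi_r=2^{-r/2}\sum_{|\alpha|\le K}M_{r,\alpha}+2^{-r}\sum_{2^r\le l<2^{r+1}}(1+Y_{l+1})$$

satisfies $E\Xi_r\le C$.

By (B.2), the Taylor polynomial of $h$ contributes at most $C\Delta\zeta^{j+1}2^{r/2}\Xi_r$ to the block sum of the first two terms of (B.3). The Taylor remainder contributes at most $C\Delta\zeta^{K+1}2^r\Xi_r$, which is of no larger order by the choice of $K$. Since $\zeta^{j+1}2^{r/2}=2^{r\beta}$, the blocks $r\ge r_0$ contribute altogether at most

$$C\sum_{r\ge r_0,\ 2^r<n}\big(\delta_n2^{r\beta}+\delta_n^22^{2r\beta}\big)\Xi_r,$$

uniformly in $\theta'$. Because $\beta\ne0$, the expectation of this sum is bounded in $n$. Apply Markov's inequality and let $R\to\infty$. ∎

**Proof of Theorem 3.** Let $\phi_t(\theta,x)$ be the flow in $\theta$ of the field $w(\cdot,x)$. By (4), it preserves $\Lambda_j$ and increases $\psi$ by $t$.

The open set on which $\psi$ is $j$-hidden is covered by countably many open products $V\times W$ with the following property. There are $t_0,C_0>0$ and a compact convex $\Theta_0\subset\Theta$ such that, for $x\in W$ and $|t|\le t_0$, the map $\phi_t(\cdot,x):V\to\Theta_0$ is injective, has Jacobian at least $1/2$, and moves points by at most $C_0|t|$.

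It suffices to prove (5) with $\mathcal H_j$ replaced by $\mathcal H=\{\mathcal C,\ \theta\in V,\ a_\infty\in W\}$. By absolute continuity we may also replace the prior by Lebesgue measure on $\Theta_0$, keeping the letter $Q$.

Let $\mathcal E_n$ be the event that $\theta\in V$, $a_n\in W$, $|T_n-\psi(\theta,a_n)|\le\varepsilon\delta_n$, and

$$L_n(\theta)\le e^ML_n(\phi_t(\theta,a_n))\quad\text{for all }|t|\le t_0\delta_n.\tag{B.4}$$

Write $Q(\mathcal E_n)$ as the integral of $L_n(\theta)$ over parameters and records, and apply (B.4). For a fixed record the point $a_n$ is fixed, so we may substitute $\theta'=\phi_t(\theta,a_n)$. For each $|t|\le t_0\delta_n$ this gives

$$Q(\mathcal E_n)\le2e^MQ\big(|T_n+t-\psi(\theta,a_n)|\le\varepsilon\delta_n\big).$$

For any outcome, the values of $t$ satisfying the last inequality form an interval of length $2\varepsilon\delta_n$. Averaging over $t$, we obtain

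$$Q(\mathcal E_n)\le2e^M\varepsilon\operatorname{vol}(\Theta_0)/t_0.$$

On $\mathcal H$ we have $a_n\in W$ eventually. By Lemma 3 and dominated convergence in $\theta$, the measure of the part of $\mathcal H$ on which $a_n\in W$ but (B.4) fails tends to zero as $M\to\infty$, uniformly in $n$. Letting $n\to\infty$, $\varepsilon\to0$ and $M\to\infty$, in this order, proves (5).

For $j=J$ we have $\beta<0$ and $\delta_n=1$. Take a positive prior density. Any function $T$ of the entire record is a limit in $Q$-probability of statistics $T_n$. Also $\psi(\theta,a_n)\to\psi(\theta,a_\infty)$ on $\mathcal C$. Hence (5) implies (6). ∎

**Proof of Corollary 3.1.** The stated inequality is equivalent to $q\le J$, and then Theorem 2 applies.

Suppose that $q>J$, and take an even $K>q$. Let $\Theta$ be a small neighbourhood of $|y|^2+|y|^K$ in the space of polynomials of degree at most $K$ without constant term. Its members are convex, and we put $f_\theta\propto e^{-\theta(y)}$. Define

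$$g(y)=\frac{(y-x)^\alpha}{\alpha!}-c(\theta,x)(y_1-x_1)^K,$$

with $c$ chosen so that $\int gf_\theta=0$. The derivative of $\log f_\theta$ in the direction $w=g(0)-g$ is $g$. Its derivatives of orders $0,\dots,J$ vanish at $x$, while $\partial^\alpha g(x)=1$. Thus $\partial^\alpha\log f_\theta(x)$ is $J$-hidden everywhere. Apply (6) and Theorem 1(b). ∎

The last step of the next proof adapts the standard argument for the avoidance of unstable points in stochastic approximation.[13,14] The drift of $a_n$ can dominate its noise, so the drift has to be removed first.

**Lemma 4.** For one class and any smooth $\varphi$,

$$P\big(\mathcal C,\ \varphi(a_\infty)=0,\ \nabla\varphi(a_\infty)\ne0\big)=0.$$

*Proof.* Define

$$\mathcal L=\sum_is_ib_i\,\partial_{a_i}+\tfrac12\sum_is_i(u_i-1)\,\partial_{s_i}.$$

By (3), $\mathcal L\varphi=O(|s|^2)$, and for smooth $c$,

$$\mathcal L\big(c(a)s^\alpha\big)=-\tfrac12\kappa|\alpha|\,c(a)s^\alpha+O(|s|^{|\alpha|+1}),$$

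locally uniformly in $a$. Fix an integer $K\ge2/\kappa$. Cancelling Taylor terms in $s$ one degree at a time, we obtain a smooth function

$$\Phi(a,s)=\varphi(a)+\sum_{2\le|\alpha|<K}c_\alpha(a)s^\alpha\qquad\text{with}\qquad\mathcal L\Phi=O(|s|^K).$$

Put $\Phi_l=\Phi(a_l,s_l)$, and write $\Phi_{l+1}-\Phi_l=D_{l+1}+D'_{l+1}$, where

$$D_{l+1}=\gamma_l\sum_is_{l,i}\Big[\partial_{a_i}\Phi\,(Z_{l+1,i}-b_i)+\tfrac12\partial_{s_i}\Phi\,(Z_{l+1,i}^2-u_i)\Big].$$

The $D_l$ are martingale differences. On $\mathcal C$,

$$D'_{l+1}=\gamma_l\mathcal L\Phi+O(\gamma_l^2|s_l|^2)=O(l^{-2}),\qquad l^{2+\kappa}E_lD_{l+1}^2\to(1-\kappa)\sum_i\xi_i^2\big(\partial_i\varphi(a_\infty)\big)^2.$$

The event in the lemma is therefore covered, up to a null set, by the events $\mathcal E_R$, $R=1,2,\dots$, defined as follows: $\Phi_n\to0$, and for all $l\ge R$ we have $|D'_{l+1}|\le Rl^{-2}$ and

$$\sup_{Z_{l+1}\in B}|D_{l+1}|\le Rl^{-1-\kappa/2},\qquad E_lD_{l+1}^2\ge R^{-1}l^{-2-\kappa}.\tag{B.5}$$

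Condition (B.5) is $\mathcal F_l$-measurable. Whenever it fails, replace $D_{l+1}$ by $l^{-1-\kappa/2}$ times an independent random sign. For the modified sequence put

$$V_n=n^{(1+\kappa)/2}\sum_{l\ge n}D_{l+1}.$$

Conditionally on the past, $V_n$ has mean zero, variance bounded below, and fourth moment bounded above by Burkholder's inequality. Hölder's and the Paley–Zygmund inequalities give a constant $c>0$ such that each of $\{V_n>c\}$ and $\{V_n<-c\}$ has conditional probability at least $c$.

On $\mathcal E_R$, for all $n$ beyond a deterministic value,

$$\big|V_n+n^{(1+\kappa)/2}\Phi_n\big|\le2Rn^{(\kappa-1)/2}<c.$$

So $\mathcal E_R$ excludes $V_n>c$ when $\Phi_n\ge0$, and excludes $V_n<-c$ when $\Phi_n<0$. Hence $P(\mathcal E_R\mid\mathcal F_n)\le1-c$ for large $n$. Lévy's zero–one law gives $P(\mathcal E_R)=0$. ∎

**Proof of Theorem 4.** (a) Let $m=1$. At each zero of $A$, some derivative $\varphi=\partial^\alpha A$ vanishes and has non-zero gradient. Apply Lemma 4 to these countably many functions.

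For general $m$, the points $x_1$ with $A(x_1,\cdot)\equiv0$ lie in the zero set of a non-zero analytic function. The assertion follows by induction, independence and Fubini's theorem.

(b) Call the densities $f$ and $g$, and let $T$ be the limit supplied by Theorem 2 for the gradient of the log-density. The event $\{\mathcal C,\ T=\nabla\log f(a_\infty)\}$ has full measure in $\mathcal C$ under $f$. Under $g$ it is null, by Theorem 2 and by (a) with $A=|\nabla\log(f/g)|^2$.

(c) Let $R$ be the maximal rank of $\nabla_\theta\Lambda_j$. Choose a minor $A(\theta,x)\not\equiv0$ of order $R+1$ of $\nabla_\theta(\Lambda_j,\psi)$. Where $A\ne0$, the matrix $\nabla_\theta\Lambda_j$ has rank exactly $R$. There the projection of $\nabla_\theta\psi$ on its kernel is smooth and non-zero, and a multiple of it satisfies (4). For almost every $\theta$ we have $A(\theta,\cdot)\not\equiv0$, so (a) applies. ∎

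**Proof of Corollary 4.1.** Here $J=1$. The vector $\Lambda_1$ has $Nm$ entries for the short records and $(N+1)m$ for the full records. In the stated cases this is less than $2Nm$. Adjoining some coordinate of $\theta$ therefore raises the maximal rank. Apply Theorem 4(c) and (6). ∎

**Proof of Theorem 5.** By Theorem 1, $P(\mathcal C)=1$. Put $\Omega=\Sigma^{-1}$.

*Part (a).* Here $J\ge2$. Theorem 2 gives strongly consistent estimates of $\Omega$ and of $\Omega(\mu-a_\infty)$, and $a_n\to a_\infty$.

*The upper bound in (b).* We use integration by parts with a weight vanishing on the boundary, as in truncated score matching.[15] Let $c=a_{\lceil n/2\rceil}$. For $\lceil n/2\rceil\le l<n$, define the column vectors

$$y_l=\big(1,\ (X_{l+1}-c)/\zeta_n\big),\qquad\omega(z)=\chi(z)(1,z).$$

Then $-\nabla\log f(X_{l+1})=My_l$, where $M=[\,\Omega(c-\mu),\ \zeta_n\Omega\,]$ is an $N\times(N+1)$ matrix. Let $V_l$ be the matrix with $i$th row $s_{l,i}^{-1}\partial_i\omega(Z_{l+1})^{\mathsf T}$. As $\omega$ vanishes on the boundary of $B$,

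$$E_l\big[V_l-My_l\,\omega(Z_{l+1})^{\mathsf T}\big]=0.$$

Put $A_n=\sum_ly_l\,\omega(Z_{l+1})^{\mathsf T}$ and $\hat M=(\sum_lV_l)A_n^{-1}$.

By Theorem 1, we may stop the sums when $|a_l|$, $|a_l-c|/\zeta_n$ or $(s_{l,i}/\zeta_n)^{\pm1}$ first exceeds a large constant. This alters them with arbitrarily small probability. The martingale differences above are then $O(\zeta_n^{-1})$, so their sum is $O_P(\sqrt n/\zeta_n)$.

The conditional law of $Z_{l+1}$ tends to the uniform law. Under that law, the mean of $y_l\omega^{\mathsf T}$ is a bounded lower triangular matrix with diagonal entries

$$E\chi(Z)\quad\text{and}\quad(s_{l,i}/\zeta_n)\,E[\chi(Z)Z_1^2],\quad i=1,\dots,N.$$

These are positive and bounded away from zero. The martingale part of $A_n$ is $O_P(\sqrt n)$, so $A_n^{-1}=O_P(1/n)$. Thus $\hat M-M=O_P(n^{-1/2}\zeta_n^{-1})$.

It follows that $\Omega$ is estimated with error $O_P(n^{-1/2}\zeta_n^{-2})=O_P(n^{\kappa-1/2})$. The same holds for $\Sigma$, and for $\mu$, which is found from the first column of $M$.

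*The lower bounds.* Take independent features with variances $\sigma_i^2$, and put $y_i=(\mu_i-x_i)/\sigma_i^2$. For the short record, $\Lambda_1=(y_1,\dots,y_N)$. The full record adds

$$\log f(x)=-\tfrac12\sum_i\big(\log(2\pi\sigma_i^2)+y_i^2\sigma_i^2\big).$$

Increase $\sigma_1^2$ at unit speed while holding every $y_i$ fixed. For the full record with $N\ge2$, adjust $\sigma_2^2$ at the same time so that $\log f(x)$ stays fixed. This is possible because its partial derivative in $\sigma_2^2$ is strictly negative.

Hence $\sigma_1^2$ is 1-hidden everywhere. The mean $\mu_1=x_1+y_1\sigma_1^2$ is 1-hidden wherever $x_1\ne\mu_1$, and by Theorem 4(a) this holds almost surely at $x=a_\infty$. The other features are treated alike.

Apply (5) with $j=1$, so that $\beta=1/2-\kappa$. In (b), $\delta_n=n^{\kappa-1/2}$, which proves optimality. In (c), $\delta_n=1$. An estimator consistent for every $\theta$ would converge in $Q$-probability, contradicting (5). The mutual singularity in (c) is Theorem 4(b). ∎
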